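\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Logarithmic bounds on the trapping weight and syndrome extraction cost of toric codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small trapping sets can often be removed from a parity-check matrix without any redundant rows, but the resulting matrix may be dense.
We study the trapping weight of a linear code, the least number of ones in a parity-check matrix in which every coset leader of weight $u\le a$ violates at least $u$ checks.
For toric codes of length $n$ in any fixed dimension, we prove that it is $\Theta(n\log a)$.
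We then turn to Shor-style quantum error correction, in which an adversary may flip outcomes and corrupt qubits between measurements.
The usual procedure for the two-dimensional toric code of distance $d$ takes $\Theta(d)$ rounds.
We show that $O(\log d)$ explicit rounds, each using every qubit a bounded number of times, suffice if a factor $1+\varepsilon$ is conceded in the residual error and in the number of tolerated faults, for any fixed $\varepsilon>0$.
No deterministic procedure based on stabilizer measurements, adaptive or not, achieves this with total check weight $o(n\log d)$.
With $O(\log^3 d)$ rounds, nothing need be conceded.
In contrast, we exhibit quantum low-density parity-check codes of length $\Theta(d^2)$ for which every such procedure has total check weight $\Omega(nd)$.
Our rounds contain checks of unbounded weight, and no threshold for stochastic noise is claimed.
\end{abstract}

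\section{Introduction}\label{intro}
A binary linear code $\C\subseteq\F_2^n$ has many parity-check matrices, and the choice among them matters whenever the decoder or the syndrome is imperfect.
An $(a,b)$-\textit{trapping set} of a parity-check matrix $H$ is a vector of weight $a$ whose syndrome has weight $b$.
Trapping sets with small $b$ cause error floors in the iterative decoding of low-density parity-check (LDPC) codes \cite{Richardson}.
They also obstruct quantum error correction, where $b$ faulty measurements suffice to conceal such an error \cite{Fujiwara,ALB}.

Laendner, Hehn, Milenkovic, and Huber \cite{LHMH} asked how many rows are needed to avoid small trapping sets.
Tsunoda and Fujiwara \cite{TF} showed that for many codes no redundant row is needed at all.
Their rows are random words of the dual code, and they closed by pointing out that applications call for matrices with few nonzero entries.
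In the quantum setting this count has a direct meaning.
In Shor's method of syndrome extraction \cite{Shor}, each nonzero entry is one gate applied to a data qubit.

The basic test case is the two-dimensional toric code \cite{Kitaev} of distance $d$ and length $n=2d^2$.
A string of errors violates only two of its usual checks, however long the string is.
The standard remedy is to measure all checks $\Theta(d)$ times \cite{DKLP}, for a total check weight of $\Theta(nd)$.
Other choices of checks can reduce the number of measurements or of rounds \cite{Campbell,DRS,DR,AM,LHB,LAB}.
As far as we know, however, none was shown to tolerate $\Omega(d)$ faults, including errors on qubits between measurements, with nearly linear total weight.
Nor do we know of a superlinear lower bound that holds for arbitrary checks.

In this paper we show that the right order is $n\log d$.
We first prove that $\Theta(n\log a)$ ones are necessary and sufficient to remove, from a toric code of any fixed dimension, all trapping sets of size at most $a$ that are coset leaders and have a syndrome lighter than themselves.
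Our matrix consists of logarithmically many layers, each no denser than the usual checks.
We then prove that measuring the layers in turn withstands adversarial faults at arbitrary times.
For fixed $\varepsilon>0$, after $O(\log d)$ such rounds, $r$ initial errors and $s$ faults leave at most $(1+\varepsilon)s$ errors whenever $r+(1+\varepsilon)s<d/2$.
The total weight is optimal up to a constant factor, even among adaptive procedures.
The usual definition of fault tolerance is the case $\varepsilon=0$.
We meet it with $O(\log^3d)$ rounds, which leaves a gap to our lower bound.

This saving does not follow from the LDPC property.
We give quantum LDPC codes with $n=\Theta(d^2)$ for which no choice of checks improves on the weight of $d$ repetitions by more than a constant factor.

It should be kept in mind that we count faults, and that some of our checks have large weight.
The results do not give a threshold when heavier checks are noisier.
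The lower bounds concern stabilizer measurements and say nothing about methods that use encoded ancillas.

Section \ref{pre} fixes the model and reviews earlier work.
Section \ref{sec:weight} treats parity-check matrices, Section \ref{sec:ft} treats syndrome extraction, and Section \ref{sec:conclusion} lists some open problems.

\section{Preliminaries}\label{pre}
We write $|x|$ and $|H|$ for the number of ones in a binary vector or matrix.
Given $\C$, let $\|x\|$ be the least weight in the coset $x+\C$.
This function satisfies the triangle inequality, and $x$ is a \textit{coset leader} if $|x|=\|x\|$.
A matrix $H$ with rows in $\C^\perp$, repetitions allowed, is $a$-\textit{confining} if
\[|Hx|\ge\|x\|\quad\text{whenever }\|x\|\le a.\]
Equivalently, no coset leader is a $(u,v)$-trapping set with $v<u\le a$.
This is the linear case of confinement \cite{Bombin,QVRC}.
The \textit{trapping weight} $W_a(\C)$ is the least value of $|H|$ over all $a$-confining parity-check matrices for $\C$.
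Repeating every row $a$ times shows that $W_a(\C)=O(na)$ for LDPC codes.

We treat the two types of errors of a Calderbank--Shor--Steane (CSS) code separately.
Each type is described by a pair of linear codes $\St\subset\C$, where $\C$ consists of the undetectable errors and $\St$ of the harmless ones.
Its distance $d$ is the least weight in $\C\setminus\St$.

Our model of Shor-style error correction follows \cite{DRS,DR}.
A \textit{protocol} measures a sequence of checks $z\in\C^\perp$, each chosen deterministically from the earlier outcomes, and then outputs a correction $y$.
The outcome of a check is $z\cdot x$, where $x$ is the current error.
A \textit{fault} flips one outcome, or flips one bit of $x$ before or after any measurement.
Throughout, $r$ is the weight of the initial error, $s$ is the number of faults, and $x_{\rm end}$ is the final error.
For $K\ge1$, the protocol is $(t,K)$-\textit{tolerant} if $x_{\rm end}+y$ is within Hamming distance $Ks$ of $\St$ whenever $r+s\le t$.
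The usual requirement has $t=\lfloor(d-1)/2\rfloor$ and $K=1$.
The \textit{cost} is the largest total weight of the checks in a run.

The following observation links the two notions.
\begin{proposition}\label{prop:link}
Let $H$ consist of the checks that a $(t,K)$-tolerant protocol measures when there are no errors and no faults.
Then $\lceil K\rceil$ copies of $H$ form a $\lfloor t/2\rfloor$-confining matrix.
\end{proposition}
\begin{IEEEproof}
In this run all outcomes are zero, and the output lies in $\St$.
Let $|x|\le t/2$.
If $|Hx|>t/2$, then $\|x\|\le|Hx|$.
Otherwise, start with the error $x$ and flip the $|Hx|$ nonzero outcomes.
The protocol makes the same run, so $\|x\|\le K|Hx|$.
\end{IEEEproof}

Stabilizers of mixed type do not affect this argument, since on errors of one type they act as checks of no greater weight.

We now define toric codes.
Regard a graph as a chain complex over $\F_2$, in which the boundary of an edge is the sum of its ends.
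The torus of dimension $D$ and side $L$ is the $D$-fold tensor power of the cycle of length $L$, where the cycle of length one is a loop.
A $p$-\textit{cell} is a product of $p$ edges and $D-p$ vertices, and a $p$-\textit{chain} is a sum of $p$-cells.
The boundary map is denoted by $\partial$.
For $1\le p\le D-1$, let $\C_{D,p,L}$ be the code of $p$-chains with zero boundary, and let $\St$ consist of the boundaries of $(p+1)$-chains.
Then $n=\binom{D}{p}L^D$ and $d=L^p$.
The other type of errors of the quantum code is obtained by exchanging $p$ and
\[m=D-p.\]
We assume $L\ge5$.
Implied constants may depend on $D$.

Fix the least prime $q\ge D$.
Evaluating all polynomials of degree less than $p$ at $D$ distinct points of $\F_q$ gives an orthogonal array $\textup{OA}(q^p,D,q,p)$.
That is, in any $p$ of its $D$ columns, each vector of $\F_q^p$ occurs in exactly one row.

The closest earlier results are as follows.
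Campbell \cite{Campbell} observed that a parity-check matrix in systematic form has $|Hx|\ge\|x\|$ for all $x$.
Lin, Huang, and Brown \cite{LHB} applied this to the two-dimensional toric code, with checks of total weight $\Theta(nd)$.
For $p=1$, systematic forms correspond to spanning trees.
Hence the results of Alon, Karp, Peleg, and West \cite{AKPW} show that the sparsest systematic form for a planar grid has weight $\Theta(n\log n)$.
Their lower bound does not cover other matrices, and the upper bound says nothing about errors that arrive between measurements.
Delfosse, Reichardt, and Svore \cite{DRS} handle such errors with $O(d\log d)$ random dense checks.
Shifted patches have been used to save rounds, with encoded ancillas in \cite{HB} and with checks of bounded support in \cite{LAB}.
Lower bounds on rounds of local measurements are given in \cite{ZL}.

Our basic tool is a discrete form of the deformation argument of Federer and Fleming \cite{FF}.
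Its use at all scales resembles renormalization decoders \cite{DP} and the embedding of earthmover distance by shifted grids \cite{Charikar,IT}.
Our lower bound is akin to the nonembeddability results for quotients by codes \cite{KN} and for earthmover distance \cite{NS}.

\section{Bounds on the trapping weight}\label{sec:weight}
We first determine the trapping weight of toric codes.
\begin{theorem}\label{th:weight}
For $1\le p\le D-1$ and $2\le a\le n$,
\[W_a(\C_{D,p,L})=\Theta(n\log a).\]
The upper bound is attained by an explicit matrix with $O(n)$ rows and column weights $O(\log a)$.
The lower bound holds for every $a$-confining matrix, whatever its rank.
\end{theorem}

Both halves of the proof use the following operation.
Partition the vertices of a path or a cycle into intervals by choosing a set of \textit{cut} edges, nonempty in the case of a cycle.
Choose a \textit{root} in each interval.
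Contracting the intervals gives a shorter path or cycle.
Let $\pi$ be the contraction map on chains, which sends uncut edges to zero.
Let $h$ send each vertex to the path that joins it to its root within its interval, and send edges to zero.
Let $\iota$ send each contracted vertex to its root, and the image of a cut edge $e$ to the path $e+h\partial e$.

A \textit{coarsening} of a product of $D$ paths or cycles consists of such maps $\pi_i,\iota_i,h_i$ in each coordinate $i$.
We set $\pi=\bigotimes_i\pi_i$, $\iota=\bigotimes_i\iota_i$, and
\begin{equation}\label{eq:h}
h=\sum_{i=1}^D\iota_1\pi_1\otimes\cdots\otimes\iota_{i-1}\pi_{i-1}\otimes h_i\otimes1\otimes\cdots\otimes1.
\end{equation}
In each complex, $\|x\|$ is the least weight of a chain with the same boundary as $x$.
Put $\kappa=Dq^p$.

\begin{lemma}\label{lem:coarse}
In a coarsening, $\pi$ and $\iota$ commute with $\partial$, and
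\begin{equation}\label{eq:homotopy}
1=\iota\pi+h\partial+\partial h.
\end{equation}
Suppose that each interval has at most $q$ vertices and is rooted at its first vertex.
Then $\|\iota v\|\le q^p\|v\|$ for $p$-chains $v$, and $|hv|\le\kappa|v|$ for $(p-1)$-chains $v$.
In particular, every $p$-chain $x$ satisfies
\begin{equation}\label{eq:step}
\|x\|\le q^p\|\pi x\|+\kappa|\partial x|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $D=1$, the identities follow by evaluating both sides on a vertex, a cut edge, and an uncut edge.
In general, the contribution of the $i$th term of (\ref{eq:h}) to $h\partial+\partial h$ is that term with $h_i$ replaced by $1+\iota_i\pi_i$.
These contributions telescope to $1+\iota\pi$.

Under the additional assumption, $\iota_i$ sends an edge to at most $q$ edges, and $h_i$ sends a vertex to fewer than $q$ edges.
This gives the two bounds, since $\iota$ preserves the property of having zero boundary.
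Inequality (\ref{eq:step}) follows from (\ref{eq:homotopy}) because $\|\partial hx\|=0$.
\end{IEEEproof}

The second lemma is an isoperimetric inequality of a classical kind \cite{FF}.
We prove the local form that we need.
A \textit{box} is a translate of the subcomplex $[0,B]^D$, where $B<L$.
\begin{lemma}\label{lem:iso}
Let $z\in\C_{D,p,L}^\perp$ contain exactly $w$ cells of a box $Q$.
There is a set $Y$ of at most $12Dw^{1+1/m}$ cells of dimension $p-1$ such that $z\cdot x=Y\cdot\partial x$ for every $p$-chain $x$ in $Q$.
\end{lemma}
\begin{IEEEproof}
Assume $w\ge1$, and let $\ell=\lceil(2w)^{1/m}\rceil\le3w^{1/m}$.
Divide each side of $Q$ into intervals of between $\ell$ and $2\ell$ vertices, or leave it whole if it has fewer than $\ell$ vertices.
Choose all roots independently and uniformly at random.
Let $Y$ be the set of $(p-1)$-cells $v$ of $Q$ with $z\cdot hv=1$.
Since $z$ is orthogonal to boundaries, (\ref{eq:homotopy}) gives
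\[z\cdot x=z\cdot\iota\pi x+Y\cdot\partial x.\]
If the sides were left whole, then $\pi x=0$.
Otherwise, a $p$-cell can occur in $\iota\pi x$ only if its $m$ vertex factors are roots, which has probability at most $\ell^{-m}$.
Thus, with probability at least $1/2$, the term $z\cdot\iota\pi x$ vanishes for all $x$.

Fix a $p$-cell $f$, and count the cells whose image under the $i$th term of (\ref{eq:h}) contains $f$.
This number is a product of independent factors, one for each coordinate.
Coordinate $i$ gives at most $2\ell$, and each later coordinate gives $1$.
An earlier coordinate in which $f$ is an edge gives at most $1$.
An earlier coordinate in which $f$ is a vertex gives the size of its interval if that vertex is the root, and $0$ otherwise, so it has mean $1$.
Summing over $i$ and over the $w$ cells of $z$ in $Q$, we obtain $\E|Y|\le2D\ell w$.
Hence some choice of roots in the above event has $|Y|\le4D\ell w$.
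\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:weight}]
We begin with the construction.
Let $J=\lfloor\log_qL\rfloor$.
We form a tree whose nodes are tori, each child being a coarsening of its parent with intervals rooted at their first vertices.
The node at depth $0$ is the given torus.
It has one child, of side $q^J$, obtained by dividing each cycle into $q^J$ intervals of at most $q$ vertices.
A node at depth $j$, where $1\le j\le J$, has one child for each row $(\sigma_1,\dots,\sigma_D)$ of the orthogonal array.
For this child, the edge from $k$ to $k+1$ in coordinate $i$ is cut when $k\equiv\sigma_i\pmod q$.
The number of nodes at depth $j$ is therefore
\[N_0=1,\qquad N_j=q^{(j-1)p}\quad(1\le j\le J+1).\]
The leaves have side one, so their boundary maps vanish.

Let $\pi_\nu$ be the composite contraction from the given torus to the node $\nu$.
A $p$-cell survives a contraction exactly when all its $p$ edge factors are cut, and it is then sent to a single cell.
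By the defining property of the array, it survives in at most one child.
Consequently,
\begin{equation}\label{eq:mass}
\sum_{\nu\text{ at depth }j}|\pi_\nu x|\le|x|.
\end{equation}
Let $H_j$ be the matrix obtained by stacking $\partial\pi_\nu$ over the nodes at depth $j$.
Its rows lie in $\C_{D,p,L}^\perp$ because $\partial\pi_\nu=\pi_\nu\partial$.
By (\ref{eq:mass}), its columns have weight at most $2p$.
We have $H_0=\partial$ and $H_{J+1}=0$.
For $j\ge1$, the number of rows falls by the factor $q^m$ at each step, so there are $O(n)$ rows in all.

Fix $1\le j\le J+1$, and suppose that $|H_jx|\le N_j/2$.
Let $\nu_0,\dots,\nu_j$ be the path to a uniformly random node at depth $j$.
With probability at least $1/2$ we have $\partial\pi_{\nu_j}x=0$, and then (\ref{eq:step}) gives
\[\|x\|\le\kappa\sum_{i<j}q^{ip}|\partial\pi_{\nu_i}x|.\]
Since $\E|\partial\pi_{\nu_i}x|=|H_ix|/N_i$ and $q^{ip}\le q^pN_i$, it follows that
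\[\|x\|\le2\kappa q^p\sum_{i<j}|H_ix|.\]
Let $H$ consist of $2\kappa q^p$ copies of each of $H_0,\dots,H_{j-1}$ and $\lceil2a/N_j\rceil$ copies of $H_j$, with zero rows omitted.
Whether or not $|H_jx|\le N_j/2$, we get $|Hx|\ge\min\{\|x\|,a\}$.
Moreover,
\begin{equation}\label{eq:upper}
|H|=O\bigl(n(j+a/N_j)\bigr).
\end{equation}
Take the least $j$ with $N_j\ge a$, or $j=J+1$ if there is none.
Then $j=O(\log a)$ and each nonzero layer is used $O(1)$ times.
This proves the upper bound.

For the lower bound, let $H$ be any $a$-confining matrix.
We shall test it on errors of many scales and show that each row is useful mainly at one of them.
Let $\beta$ be the largest power of two not exceeding $\min\{a^{1/D},(L-1)/4\}$, and let $Q=[0,4\beta]^D$.
For $\ell\in\{1,2,4,\dots,\beta\}$, let $F$ be the sum of the $\ell^p$ cells of dimension $p$ in $[0,\ell]^p\times\{0\}^m$.
Choose $\sigma$ uniformly from $\{\ell,\dots,2\ell-1\}^D$, and let $x_\ell$ be the sum of the translates of $F$ by the vectors
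\[\sigma+4\ell g,\qquad g\in\{0,\dots,\beta/\ell-1\}^D.\]
Then $x_\ell$ lies in $Q$ and $|x_\ell|=\beta^D\ell^{-m}\le a$.

We claim that $x_\ell$ is a coset leader.
Consider one translate, with the origin moved to its corner.
For $u\in\{0,\dots,\ell-1\}^p$, let $Y_u$ be the set of $(p-1)$-cells whose $i$th factor is the edge $[u_i,u_i+1]$ for $2\le i\le p$, and whose other factors are vertices of absolute value at most $u_1$.
This set contains exactly one cell of $\partial x_\ell$.
Hence the dual word $\partial^TY_u$ has odd intersection with every vector in the coset of $x_\ell$.
Each cell of $\partial^TY_u$ is the product of the prescribed $p-1$ edges with an edge, in the remaining coordinates, whose ends have maximum norms $u_1$ and $u_1+1$.
So these words have disjoint supports for different $u$.
They are also disjoint for different translates, as each stays within distance $\ell$ of its corner.
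There are $|x_\ell|$ such words, which proves the claim.
It follows that
\begin{equation}\label{eq:demand}
\ell^m\,\E|Hx_\ell|\ge\beta^D.
\end{equation}

Let $z$ be a row of $H$ with $w\ge1$ ones in $Q$, and put $\rho=w^{1/m}$.
The boundary of $F$ has $2p\ell^{p-1}$ cells, and the vector $\sigma+4\ell g$ determines $\sigma$.
Thus a fixed cell lies in $\partial x_\ell$ with probability at most $2p\ell^{p-1-D}$.
By Lemma \ref{lem:iso},
\[\Pr(z\cdot x_\ell=1)\le\min\bigl\{1,\ 24pD(\rho/\ell)^{m+1}\bigr\}.\]
Using the first bound for $\ell\le\rho$ and the second for $\ell>\rho$, and summing the two geometric series, we find
\[\sum_\ell\ell^m\Pr(z\cdot x_\ell=1)\le(2+48pD)w.\]
Sum this over the rows and compare with (\ref{eq:demand}).
The columns indexed by the cells of $Q$ contain at least
\[\frac{\beta^D(1+\log_2\beta)}{2+48pD}\]
ones.
The same holds in each of $\lfloor L/(4\beta+1)\rfloor^D$ disjoint translates of $Q$.
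Since $a\le n\le(2L)^D$, we have $1+\log_2\beta=\Omega(\log a)$, and the proof is complete.
\end{IEEEproof}

For $D=2$ and $L$ a power of two, the layers are easy to describe.
For $\ell=1,2,4,\dots$, tile the vertices by $\ell\times\ell$ squares, and take the $\ell$ diagonal shifts of this tiling.
Each square gives one check, consisting of the edges that leave it.
Every edge lies in exactly two checks of each layer.

The same argument gives the price of keeping the checks small.
\begin{corollary}\label{cor:rows}
Let $w\ge4$ and $2\le a\le L/2$.
The least number of ones in an $a$-confining parity-check matrix for $\C_{2,1,L}$ with rows of weight at most $w$ is $\Theta(n(a/w+\log a))$.
\end{corollary}
\begin{IEEEproof}
For $w<8$, use $a$ copies of $H_0$.
Otherwise, note that $N_j=2^{j-1}$ and that the rows of $H_j$ have weight at most $2^{j+2}$.
The upper bound follows from (\ref{eq:upper}) on lowering $j$ to $\lfloor\log_2w\rfloor-2$ if necessary.

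Conversely, the box $[0,L-1]^2$ contains at least $L^2/2$ horizontal paths of length $a$, and each is a coset leader.
A vertex is an end of at most two of them.
By Lemma \ref{lem:iso}, a row $z$ is violated by at most $48w|z|$ of these paths.
Hence $48w|H|\ge aL^2/2$.
Theorem \ref{th:weight} supplies the other term.
\end{IEEEproof}

We next show that, for other quantum LDPC codes of comparable length and distance, repetition is optimal.
The idea that light dual words involve few generators comes from the lower bound for testing random LDPC codes in \cite{BHR}.
\begin{theorem}\label{th:worst}
There is an infinite family of LDPC CSS codes of distance $L$ and length $n=\Theta(L^2)$ such that, for one type of errors and all $1\le a\le L/2$, every $a$-confining matrix has $\Omega(na)$ ones.
For $2\le t\le L$, every $(t,K)$-tolerant protocol for these errors has cost $\Omega(nt/K)$.
\end{theorem}
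\begin{IEEEproof}
By \cite{Gallager}, there are $\gamma>0$ and codes $\C_0$ of arbitrarily large length $N$, dimension at least $N/2$, and distance at least $\gamma N$, with parity-check matrices $A_0$ of bounded row and column weights.
We may take the rows of $A_0$ to be independent.
Let $I$ be an information set, so that distinct subsets of $I$ lie in distinct cosets of $\C_0^\perp$.
Let the rows of $A_1$ be $b=\lfloor N/300\rfloor$ disjoint pairs chosen uniformly at random from $I$.
A sum of $j$ rows of $A_1$ is a uniformly random $2j$-subset of $I$.
The probability that, for some $j\ge1$, some such sum is within distance $j$ of $\C_0^\perp$ is at most
\[\sum_{j=1}^b\Bigl(\frac{eb}{j}\Bigr)^j\Bigl(\frac{eN}{j}\Bigr)^j\Bigl(\frac{4j}{N}\Bigr)^{2j}\le\sum_{j\ge1}\Bigl(\frac{16e^2}{300}\Bigr)^j<1.\]
Fix $A_1$ for which this does not happen, and stack $A_0$ and $A_1$ to form $A$.
Then $A$ has independent rows and a nonzero kernel.

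Let $L=\lfloor\gamma N\rfloor$, and take the hypergraph product of $A$ with the cycle of length $L$.
By \cite{TZ}, this is an LDPC CSS code of length $\Theta(NL)$ whose distance is the smaller of $L$ and the distance of $\ker A$, hence $L$.
An error of one type assigns a vector $\xi_v\in\F_2^N$ to each vertex $v$ of the cycle, and a vector $\eta_f$, indexed by the rows of $A$, to each edge $f$.
Its syndrome at $v$ is
\[A\xi_v+\eta_{v-1,v}+\eta_{v,v+1}.\]
For a row $i$ of $A_1$ and a vertex $v$, let $x_{i,v}$ have $\eta_f$ equal to the unit vector $e_i$ on the $a$ edges from $v$ to $v+a$, and be zero elsewhere.
Its syndrome is $e_i$ at $v$ and at $v+a$.

Suppose that an error of weight less than $a$ had the same syndrome.
Each of the two arcs between $v$ and $v+a$ would contain an edge with $\eta_f=0$.
Delete these two edges and sum the syndrome over the component containing $v$.
This gives $A\xi=e_i$ with $|\xi|<a$, so $\xi$ is a nonzero word of $\C_0$ of weight less than $\gamma N$, a contradiction.
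Thus all $bL$ errors $x_{i,v}$ are coset leaders.

Write a check $z$ as a sum of the defining checks, which are indexed by pairs $(i,v)$.
Suppose that $j_v$ of those used at $v$ come from $A_1$.
By the choice of $A_1$, the part of $z$ acting on $\xi_v$ has weight at least $j_v$.
Hence $z$ is violated by at most $2\sum_vj_v\le2|z|$ of the errors $x_{i,v}$.
An $a$-confining matrix therefore has $2|H|\ge abL=\Omega(na)$.
The last assertion follows from Proposition \ref{prop:link}.
\end{IEEEproof}

\section{Bounds on the cost of syndrome extraction}\label{sec:ft}
A confining matrix does not by itself give a tolerant protocol, because an error that arrives between measurements can change as many outcomes as its column has ones.
We now show that the layers $H_j$ overcome this difficulty.
A \textit{round} is a sequence of checks that uses each coordinate at most $2p$ times, as the usual checks do.
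Its cost is at most $2pn$.

\begin{theorem}\label{th:ft}
Consider the toric code $\C_{D,p,L}$, with $d=L^p$.
\begin{enumerate}
\item For $0<\varepsilon\le1$, there is an explicit nonadaptive protocol with $O(\varepsilon^{-2}\log d)$ rounds such that $\|x_{\rm end}+y\|\le(1+\varepsilon)s$ for every initial error.
If $r+(1+\varepsilon)s<d/2$, then $x_{\rm end}+y$ is within distance $(1+\varepsilon)s$ of $\St$.
For $p=1$, the correction is computable in polynomial time.
\item Let $t=\lfloor(d-1)/2\rfloor$.
There is a nonadaptive $(t,1)$-tolerant protocol with $O(\log^3d)$ explicit rounds.
It also satisfies $\|x_{\rm end}+y\|\le s$ for every initial error, provided that $s\le t$.
\item For $4\le t\le n$, every $(t,K)$-tolerant protocol has cost $\Omega(K^{-1}n\log t)$.
\end{enumerate}
In particular, for fixed $K>1$ and fixed $0<\tau<1/2$, the least cost of a $(\lfloor\tau d\rfloor,K)$-tolerant protocol is $\Theta(n\log d)$ as $L\to\infty$.
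\end{theorem}

A \textit{sweep} consists of the $J+1$ rounds $H_0,\dots,H_J$, in this order.
The order within a round is arbitrary.
The point of the next lemma is that each fault is charged once, although it may be visible in all later rounds.
\begin{lemma}\label{lem:sweep}
There is a constant $c\ge1$, depending only on $D$, with the following property.
The outcomes of a sweep determine a chain $\hat x$ such that, if $s$ faults occur in the sweep and $x$ is the error at any moment of it, then $\|\hat x+x\|\le cs$.
The initial error is arbitrary.
For $p=1$, $\hat x$ is computable in polynomial time.
\end{lemma}
\begin{IEEEproof}
Let $x^{(j)}$ be the error at the start of round $j$, let $x^{(J+1)}$ be the final error, and let $s_j$ count the faults from the start of round $j$ to the start of the next, or to the end.
The change $f_j=x^{(j)}+x^{(j+1)}$ has weight at most $s_j$.
For a node $\nu$ at depth $j$, write its observed outcomes as
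\[o_\nu=\partial\pi_\nu x^{(j)}+e_\nu.\]
A fault in round $j$ changes at most $2p$ outcomes of that round.
Hence $\sum_\nu|e_\nu|\le2ps_j$, the sum being over depth $j$.

For a leaf $\lambda$ with path $\nu_0,\dots,\nu_{J+1}$, define
\[y_{J+1}=0,\qquad y_j=\iota y_{j+1}+ho_{\nu_j},\qquad y^\lambda=y_0,\]
where $\iota$ and $h$ belong to the coarsening from $\nu_j$ to $\nu_{j+1}$.
Put $v_j=y_j+\pi_{\nu_j}x^{(j)}$.
By (\ref{eq:homotopy}), $v_j$ differs by a boundary from
\[\iota(v_{j+1}+\pi_{\nu_{j+1}}f_j)+he_{\nu_j}.\]
Since $\|v_{J+1}\|=0$, repeated use of Lemma \ref{lem:coarse} gives
\[\|y^\lambda+x^{(0)}\|\le\sum_{j=0}^Jq^{jp}\bigl(q^p|\pi_{\nu_{j+1}}f_j|+\kappa|e_{\nu_j}|\bigr).\]
Let $\lambda$ be uniformly random.
By (\ref{eq:mass}), $\E|\pi_{\nu_{j+1}}f_j|\le q^{-jp}s_j$, while $\E|e_{\nu_j}|\le2ps_j/N_j$.
Therefore
\[\E\|y^\lambda+x^{(0)}\|\le c_0s,\qquad c_0=q^p(1+2p\kappa).\]

To remove the randomness, let $\hat x$ be a candidate $y^\mu$ that minimizes $\E\|y^\mu+y^\lambda\|$.
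The average of this quantity over $\mu$ is at most $2c_0s$.
The triangle inequality then gives $\|\hat x+x^{(0)}\|\le3c_0s$, and we may take $c=3c_0+1$.
There are at most $L^p$ leaves.
For $p=1$, a coset leader is a minimum $T$-join in a graph and can be found in polynomial time \cite{EJ}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:ft}]
Both protocols perform $M$ groups of $M$ consecutive sweeps.
For sweep $i$, let $x_i$ be the error at its start, $s_i$ its number of faults, and $\hat x_i$ its estimate.
The \textit{variation} of a group is the sum of $\|\hat x_i+\hat x_{i+1}\|$ over consecutive sweeps in it.
It is determined by the outcomes.
Comparing both estimates with $x_{i+1}$ gives $\|\hat x_i+\hat x_{i+1}\|\le c(s_i+s_{i+1})$.
So the variation of a group is at most $2c$ times its number of faults.

For the first assertion, let $M=\lceil3c/\varepsilon\rceil$.
Choose a group of least variation, and output a coset leader $y$ of its first estimate.
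This variation is at most $2cs/M$, and some sweep $i$ of the group has $s_i\le s/M$.
Hence a coset leader $u$ of $y+x_i$ has $|u|\le3cs/M\le\varepsilon s$.
The vector $x_{\rm end}+y$ is then within distance $(1+\varepsilon)s$ of the codeword $y+x_i+u$.
Since $y$ is a coset leader, $|y|\le|x_i|+|u|$.
This codeword therefore has weight at most $2(r+s+\varepsilon s)$, and it lies in $\St$ if that number is less than $d$.

For the second assertion, let $\delta=1/(8c)$, and choose $M=O(\log d)$ with $(1+\delta)^{M-1}>2ct$.
We use the following fact three times.
Among $M$ nonnegative integers with sum at most $2ct$, some term is at most $\delta$ times the sum of the preceding terms.
Indeed, otherwise the first term is positive and the partial sums grow by the factor $1+\delta$ at each step.

Suppose that $s\le t$.
The decoder selects the first group $G$ whose variation is at most $\delta$ times the total variation of the earlier groups.
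Let $\hat x$ be its first estimate.
If $\phi$ faults precede $G$, then the variation of $G$ is at most $\phi/4$.
For $i\in G$, a coset leader $u_i$ of $\hat x+x_i$ thus satisfies
\begin{equation}\label{eq:ui}
|u_i|\le\phi/4+cs_i.
\end{equation}
Some $i\in G$ has $s_i\le\delta\phi'$, where $\phi'$ counts the faults in the earlier sweeps of $G$.
For this $i$ we have $|u_i|\le(\phi+\phi')/4$ and $|x_i+x_{\rm end}|\le s-\phi-\phi'$.
Hence
\begin{equation}\label{eq:exact}
|x_{\rm end}+(x_i+u_i)|\le s.
\end{equation}
In particular, every output $y$ with the same boundary as $\hat x$ has $\|x_{\rm end}+y\|\le s$.

It remains to choose $y$ correctly modulo $\St$.
Call an initial error together with a set of faults an \textit{explanation} if it produces the observed outcomes and has $r+s\le t$.
The preceding paragraph applies to every explanation, with the same $G$ and $\hat x$.
Call $i\in G$ \textit{good} for an explanation if $|u_i|\le t/2$.
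The sweep in (\ref{eq:exact}) is good.
If $i$ and $k$ are good, the codeword $(x_i+x_k)+u_i+u_k$ has weight at most $2t<d$ and lies in $\St$.
So each explanation determines one class $x_i+u_i+\St$.

We show that any two explanations determine the same class, marking the second by primes.
Apply the fact above to the numbers $s_i+s_i'$ in reverse order.
We obtain $i\in G$ with $s_i+s'_i\le\delta\psi$, where $\psi\le2t$ counts the faults of both explanations in the later sweeps of $G$.
By (\ref{eq:ui}), $i$ is good for both.
Let $v$ be a coset leader of $x_i+x_i'$.
Lemma \ref{lem:sweep} gives $|v|\le c(s_i+s'_i)\le\psi$, while $|x_i|+|x_i'|\le2t-\psi$.
Hence $x_i+x_i'+v\in\St$.
Also, $v$ is a coset leader of $u_i+u_i'$, so $u_i+u_i'+v$ is a codeword of weight at most $2t$ and lies in $\St$.
Adding these two words shows that the classes agree.

The decoder outputs an element of this common class, or $\hat x$ if there is no explanation.
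If $r+s\le t$, the actual run is an explanation, and (\ref{eq:exact}) proves $(t,1)$-tolerance.
The number of rounds is $M^2(J+1)=O(\log^3d)$.

The third assertion follows from Proposition \ref{prop:link} and Theorem \ref{th:weight}.
For the final statement, choose $\varepsilon$ with $1+\varepsilon\le K$ and $(1+\varepsilon)\tau<1/2$.
\end{IEEEproof}

Periodic boundary conditions are not essential.
\begin{corollary}\label{cor:planar}
Theorem \ref{th:ft} holds for the unrotated planar surface code of distance $d=L\ge6$, with rounds that use each coordinate at most four times.
\end{corollary}
\begin{IEEEproof}
This code is defined on the $1$-chains of $P\otimes R$, where $P$ is a path with $L$ vertices and $R$ is a path with $L$ edges whose end vertices are deleted.
Let $Z$ be the cycle of length $2L$.
Include $P$ in $Z$, and fold $Z$ back onto $P$.
Map $R$ to $Z$ by adding to each cell its mirror image, and map $Z$ to $R$ by discarding one closed half.
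Taking tensor products gives maps $\alpha\colon P\otimes R\to Z\otimes Z$ and $\omega\colon Z\otimes Z\to P\otimes R$ that commute with $\partial$ and satisfy $\omega\alpha=1$, $|\alpha x|\le2|x|$, and $|\omega x|\le|x|$.

Measuring the matrices $H_j\alpha$ with $s$ faults is a sweep on the torus with at most $2s$ faults.
Applying $\omega$ to its estimate gives Lemma \ref{lem:sweep} with the constant $2c$, which is all that the two protocols use.
The lower bound in Theorem \ref{th:weight} was proved inside disjoint boxes, so it applies to the grid with $L-1$ vertices on each side that $P\otimes R$ contains.
\end{IEEEproof}

Table \ref{tab} compares these costs with earlier ones.
\begin{table}
\renewcommand{\arraystretch}{1.3}
\caption{Total check weight for the two-dimensional toric code}
\label{tab}
\centering
\begin{tabular}{lc}
\hline\hline
Checks & Total weight\\
\hline
Usual checks, repeated \cite{DKLP} & $\Theta(nd)$\\
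Systematic checks of \cite{LHB}\textsuperscript{a} & $\Theta(nd)$\\
Random checks \cite{DRS} & $O(nd\log d)$\\
Theorem \ref{th:ft}, residual error $s$ & $O(n\log^3d)$\\
Theorem \ref{th:ft}, residual error $(1+\varepsilon)s$, $\varepsilon$ fixed & $O(n\log d)$\\
Lower bound, $t=\Omega(d)$, residual error $O(s)$ & $\Omega(n\log d)$\\
\hline\hline
\multicolumn{2}{l}{\scriptsize\textsuperscript{a} No guarantee is given for errors between measurements.}
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}
We have determined, up to constant factors, how many ones a parity-check matrix for a toric code needs in order to be $a$-confining.
The answer carries over to Shor-style syndrome extraction against adversarial faults, where the usual factor $d$ becomes $\log d$ once a factor $1+\varepsilon$ is conceded.
For some other quantum LDPC codes the factor $d$ is unavoidable.
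Counting rows cannot reveal this difference, since every code has a confining parity-check matrix without redundant rows.

Several questions remain.
For $K=1$ and $t=\lfloor(d-1)/2\rfloor$, the optimal cost lies between $\Omega(n\log d)$ and $O(n\log^3d)$, and we have not given an efficient decoder for that protocol.
Our cost excludes the preparation of the cat states used to measure the checks.
When noise grows with the weight of a check, only the first few layers are likely to help.
Corollary \ref{cor:rows} describes what they achieve against flipped outcomes, but their performance under circuit noise needs a separate analysis.

Finally, the logarithm appears for toric codes in every dimension.
It would be interesting to know whether every family of geometrically local quantum codes with growing distance $d$ needs unbounded column weight in order to be $\lfloor d/2\rfloor$-confining for both types of errors.

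\begin{thebibliography}{99}
\bibitem{Richardson} T. Richardson, ``Error floors of LDPC codes,'' in \emph{Proc. 41st Allerton Conf.}, 2003.
\bibitem{Fujiwara} Y. Fujiwara, ``Ability of stabilizer quantum error correction to protect itself from its own imperfection,'' \emph{Phys. Rev. A}, vol. 90, 062304, 2014.
\bibitem{ALB} A. Ashikhmin, C.-Y. Lai, and T. A. Brun, ``Quantum data-syndrome codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 38, 2020.
\bibitem{LHMH} S. Laendner, T. Hehn, O. Milenkovic, and J. B. Huber, ``The trapping redundancy of linear block codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{TF} Y. Tsunoda and Y. Fujiwara, ``Probabilistic bounds on the trapping redundancy of linear codes,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{Shor} P. W. Shor, ``Fault-tolerant quantum computation,'' in \emph{Proc. 37th FOCS}, 1996.
\bibitem{Kitaev} A. Yu. Kitaev, ``Fault-tolerant quantum computation by anyons,'' \emph{Ann. Phys.}, vol. 303, 2003.
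\bibitem{DKLP} E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, ``Topological quantum memory,'' \emph{J. Math. Phys.}, vol. 43, 2002.
\bibitem{Campbell} E. T. Campbell, ``A theory of single-shot error correction for adversarial noise,'' \emph{Quantum Sci. Technol.}, vol. 4, 025006, 2019.
\bibitem{DRS} N. Delfosse, B. W. Reichardt, and K. M. Svore, ``Beyond single-shot fault-tolerant quantum error correction,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{DR} N. Delfosse and B. W. Reichardt, ``Short Shor-style syndrome sequences,'' arXiv:2008.05051.
\bibitem{AM} B. Anker and M. Marvian, ``Compressing syndrome measurement sequences,'' arXiv:2509.07288.
\bibitem{LHB} Y. Lin, S. Huang, and K. R. Brown, ``Single-shot error correction on toric codes with high-weight stabilizers,'' arXiv:2310.16160.
\bibitem{LAB} Y. Lin, A. Anand, and K. R. Brown, ``Dynamic local single-shot checks for toric codes,'' arXiv:2511.20576.
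\bibitem{Bombin} H. Bomb\'{\i}n, ``Single-shot fault-tolerant quantum error correction,'' \emph{Phys. Rev. X}, vol. 5, 031043, 2015.
\bibitem{QVRC} A. O. Quintavalle, M. Vasmer, J. Roffe, and E. T. Campbell, ``Single-shot error correction of three-dimensional homological product codes,'' \emph{PRX Quantum}, vol. 2, 020340, 2021.
\bibitem{AKPW} N. Alon, R. M. Karp, D. Peleg, and D. West, ``A graph-theoretic game and its application to the $k$-server problem,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
\bibitem{HB} S. Huang and K. R. Brown, ``Between Shor and Steane: A unifying construction for measuring error syndromes,'' arXiv:2012.15403.
\bibitem{ZL} Q. Zhang and W. Liu, ``Measurement order and the minimum number of syndrome extraction rounds,'' arXiv:2612.31101.
\bibitem{FF} H. Federer and W. H. Fleming, ``Normal and integral currents,'' \emph{Ann. of Math.}, vol. 72, 1960.
\bibitem{DP} G. Duclos-Cianci and D. Poulin, ``Fast decoders for topological quantum codes,'' \emph{Phys. Rev. Lett.}, vol. 104, 050504, 2010.
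\bibitem{Charikar} M. Charikar, ``Similarity estimation techniques from rounding algorithms,'' in \emph{Proc. 34th STOC}, 2002.
\bibitem{IT} P. Indyk and N. Thaper, ``Fast image retrieval via embeddings,'' in \emph{Proc. 3rd Int. Workshop on Statistical and Computational Theories of Vision}, 2003.
\bibitem{KN} S. Khot and A. Naor, ``Nonembeddability theorems via Fourier analysis,'' \emph{Math. Ann.}, vol. 334, 2006.
\bibitem{NS} A. Naor and G. Schechtman, ``Planar earthmover is not in $L_1$,'' \emph{SIAM J. Comput.}, vol. 37, 2007.
\bibitem{BHR} E. Ben-Sasson, P. Harsha, and S. Raskhodnikova, ``Some 3CNF properties are hard to test,'' \emph{SIAM J. Comput.}, vol. 35, 2005.
\bibitem{Gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. Cambridge, MA: MIT Press, 1963.
\bibitem{TZ} J.-P. Tillich and G. Z\'emor, ``Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
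\bibitem{EJ} J. Edmonds and E. L. Johnson, ``Matching, Euler tours and the Chinese postman,'' \emph{Math. Program.}, vol. 5, 1973.
\end{thebibliography}
\end{document}
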